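# Inertia Versus Memory in Average Strategy Fictitious Play with Application to Road Pricing

Claude

*Autonomous unpublished manuscript*

*Abstract*— Average strategy fictitious play (ASFP) and joint strategy fictitious play (JSFP) with inertia are known to reach a pure Nash equilibrium almost surely. This paper studies how long they take when $N$ players share a constant switching probability $\xi$ and a weight $\lambda$ on the newest observation.

First, consider any exact potential game without payoff ties in which each player interacts with at most $d$ others. If $\xi$ is below a bound of order $d^{-2}$, then JSFP makes $O(dN)$ switches in expectation, uniformly in the length of memory. For $\lambda>0$ it settles in expected time $O(dN(1/\xi+1/\lambda))$. The constants depend polynomially on ratios of payoff differences.

Second, memory cannot replace inertia. For every fixed $\xi$ and every $\lambda$, there is an affine congestion game in which all better-reply paths have length $O(N^2)$, yet ASFP from a suitable initial profile needs $e^{\Omega(N)}$ stages with high probability. For small $\lambda$, the actions in this game use several resources, whose number grows with $N$. A single such game forces $e^{\Omega(\sqrt N)}$ stages for all $\lambda$. The first result also gives a welfare guarantee for road pricing with nonlinear congestion.

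## I. INTRODUCTION

Learning in games asks whether players who follow simple rules arrive at an equilibrium. In a large system such as daily commuting, the rules must use little information, and the equilibrium must be reached in a reasonable number of days.

Two rules were designed for the first requirement. In JSFP, each player tracks the average utility that each action would have earned [2]. In ASFP, introduced by Xiao et al. [1], a supervisor broadcasts a running average of the resource loads. The two rules coincide when congestion is affine. Both are damped by *memory*, since players respond to an average, and by *inertia*, since a dissatisfied player switches only with probability $\xi$.

The convergence proofs in [1], [2] wait for a long prescribed sequence of random choices, and give no polynomial bound on the time. The difficulty is that a player who switches late may act on an outdated prediction. Such a move can lower the potential even if nobody else moves. This paper makes three contributions.

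First, strong inertia makes JSFP efficient in every exact potential game without ties (Theorem 4.1). The required inertia and the bound on the number of switches do not depend on the length of memory. For bounded interaction degree and bounded payoff ratios, a constant $\xi$ suffices, and the resulting time bound is optimal up to a constant factor.

Second, no constant $\xi$ suffices in general, whatever the memory (Theorem 4.2). Short memory fails through overreaction, already in the two-slot linear model of [1]. For long memory we use the multiple-choice version of that model. We construct three groups of players whose heterogeneous preferences act as a periodic controller. It removes the randomness created by inertia and sustains an oscillation for exponentially long. Tuning the weight to the game does not restore polynomial time (Corollary 4.1).

Third, under the hypotheses of Theorem 4.1, introducing marginal-cost prices to a settled population cannot lower expected welfare (Theorem 5.1).

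Section II fixes notation and reviews earlier work, and Section III defines the learning rule. Section IV proves the upper and lower bounds. Section V treats road pricing, and Section VI lists what remains open.

## II. NOTATIONS AND RELATED WORK

Player $i\in\{1,\dots,N\}$ has a finite action set and a utility $U_i(x_i,x_{-i})$. We write $I\{\cdot\}$ for an indicator, $\mathbf 1$ for the all-ones vector, and $|\cdot|$ for the maximum norm. In the statements and proofs of Section IV, the letters $c,C$ and the constants in $O(\cdot)$ are positive and absolute unless indicated otherwise.

*Definition 2.1* ([3]): A game is an *exact potential game* if there is a function $\Phi$ such that, for all $i,z,z',x_{-i}$,
$$U_i(z,x_{-i})-U_i(z',x_{-i})=\Phi(z,x_{-i})-\Phi(z',x_{-i}).\tag{1}$$

As in [1], [2], ties are excluded.

*Assumption 1:* There are $0<\gamma\le\Gamma$ such that every difference (1) with $z\ne z'$ has absolute value in $[\gamma,\Gamma]$.

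Player $j$ is a *neighbor* of $i$ if a unilateral move of $j$ can change one of the differences (1) of player $i$. The change is a mixed second difference of $\Phi$, so this relation is symmetric. Let $d\ge1$ bound the number of neighbors of a player, and let $h\ge\gamma$ bound the size of these changes. Note that $\max\Phi-\min\Phi\le N\Gamma$.

Almost sure convergence with inertia is proved in [1], [2], and for related models in [4], [5]. In continuous time without inertia, isolated switches of two-player fictitious play are improving moves [6]. Best-response dynamics in regular potential games avoid mixed equilibria from almost every initial condition [7].

Exponential and doubly exponential lower bounds for fictitious play in potential games appear in [8], [9]. They concern full memory without inertia, and the delay comes from overturning accumulated payoffs along an improving path. Our lower bound allows inertia and every forgetting rate. Moreover, the play changes exponentially often although all improving paths are short.

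The closest precursor of our upper bound is the work of Hankins et al. [10], which builds on [11]. They combine a potential with a passivity inequality to treat smoothed payoffs, for a continuum of players in continuous time. For the best-response rule, they show that the state approaches the best responses to the smoothed payoff. Proposition 4.1 is a discrete stochastic counterpart of their inequality. The additional step, Proposition 4.2, converts dissipation into a count of switches.

Overreaction to traffic information is a familiar effect [12], [13], as is the damping of concurrent moves [14]. Proposition 4.3 quantifies this effect for ASFP. The idea that periodic gains can stabilize a system that constant gains cannot comes from control theory [15].

## III. ASFP SETUP

In a congestion game, an action is a set of resources and
$$U_i(x)=V_{1i}(x_i)+\sum_{r\in x_i}V_{2r}(n_r(x)),$$
where $n_r(x)$ is the number of users of $r$. This is an exact potential game. The model analyzed in [1] has one resource per action and a common affine $V_2$.

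For $\lambda\in(0,1]$, the running average of a sequence $f$ is defined by
$$\bar f(1)=f(0),\qquad \bar f(t+1)=(1-\lambda)\bar f(t)+\lambda f(t).$$
By $\lambda=0$ we mean *full memory*, where $\bar f(t)$ is the mean of $f(0),\dots,f(t-1)$.

The supervisor broadcasts the running average of $v_r=V_{2r}(n_r+1)$. Player $i$ keeps the running average of
$$w^i_r=I\{r\in x_i\}\,[V_{2r}(n_r)-V_{2r}(n_r+1)],$$
which involves only resources that $i$ has used. The predicted utility is
$$\bar U_i(z,t)=V_{1i}(z)+\sum_{r\in z}[\bar v_r(t)+\bar w^i_r(t)].\tag{2}$$

For affine $V_{2r}$, (2) is exactly the ASFP prediction. For nonlinear $V_{2r}$, it averages the congestion utility instead of the load. In both cases it equals the running average of $U_i(z,x_{-i}(t))$. This is the JSFP prediction, which is defined in any game.

Put $\alpha=1-\lambda$. Define the *scores* by $q_i=\bar U_i/\lambda$ if $\lambda>0$, and by $q_i=t\bar U_i$ if $\lambda=0$. Then
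$$q_i(z,t+1)=\alpha q_i(z,t)+U_i(z,x_{-i}(t)).\tag{3}$$
Player $i$ is *restless* at stage $t\ge1$ if $x_i(t-1)$ does not maximize $q_i(\cdot,t)$. The *target* $b_i(t)$ is then any maximizer. Otherwise $b_i(t)=x_i(t-1)$.

*Assumption 2:* Once the targets are chosen, each player tosses an independent coin with success probability $\xi\in(0,1)$. On success $x_i(t)=b_i(t)$, and otherwise $x_i(t)=x_i(t-1)$.

A *switch* is a change of action by one player. Let $S_T$ be the number of switches up to stage $T$, and let $S=S_\infty$. The *settling time* $\tau\in[0,\infty]$ is the last stage with a switch, or $0$ if there is none.

## IV. CONVERGENCE TIME ANALYSIS OF ASFP

### A. Polynomial Bounds under Strong Inertia

In this subsection the game is any exact potential game satisfying Assumption 1. The initial scores $q_i(\cdot,1)$ are arbitrary, and $N_0$ is the number of players who are restless at stage 1.

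Let $T_i$ be the first $t\ge1$ at which $x_i(t)$ maximizes $q_i(\cdot,t)$. Define the *lag* by $L_i(t)=0$ for $t\le T_i$, and by
$$L_i(t)=q_i(b_i(t),t)-q_i(x_i(t-1),t)\qquad(t>T_i).$$
Let $L_i^+(t)$ equal $0$ if $i$ switches at stage $t$, and $L_i(t)$ otherwise. The true gain from moving to the target is
$$\Delta_i(t)=U_i(b_i(t),x_{-i}(t-1))-U_i(x(t-1)),$$
which may be negative.

For $t>T_i$, no action outscores $x_i(t-1)$ at stage $t-1$ by more than $L_i^+(t-1)$. Hence (3) gives
$$L_i(t)\le\alpha L_i^+(t-1)+\Delta_i(t)\qquad(t>T_i).\tag{4}$$

*Proposition 4.1:* Let $\mu=1-\alpha(1-\xi)$. For every $T$,
$$\xi\mu\sum_{i}\sum_{t\le T}\mathbb EL_i(t)\le\mathbb E\Phi(x(T))-\Phi(x(0))+N_0\Gamma+\frac{hd\xi}{2}\,\mathbb ES_T .$$

*Proof:* Carry out the switches of stage $t$ one at a time. The gain of player $i$ differs from $\Delta_i(t)$ by at most $h$ for each neighbor who has moved earlier. If $R$ players are restless, they form at most $dR/2$ neighboring pairs, and both members of a pair move with probability $\xi^2$. The expected number of switches at that stage is $\xi R$. Summing over stages gives
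$$\mathbb E\Phi(x(T))-\Phi(x(0))\ge\xi\sum_i\sum_{t\le T}\mathbb E\Delta_i(t)-\frac{hd\xi}{2}\,\mathbb ES_T.\tag{5}$$

Consider the stages $t\le T_i$ at which $i$ is restless. There are none unless $i$ is restless at stage 1, and then their expected number is at most $1/\xi$. At each of them $\Delta_i(t)\ge-\Gamma$. For the later stages, use (4) and $\mathbb EL_i^+(t)=(1-\xi)\mathbb EL_i(t)$. We obtain
$$\sum_i\sum_{t\le T}\mathbb E\Delta_i(t)\ge\mu\sum_i\sum_{t\le T}\mathbb EL_i(t)-\frac{N_0\Gamma}{\xi}.$$
Substituting into (5) proves the claim. $\square$

An individual positive lag can be arbitrarily small. The next result shows that positive lags are large on average. Suppose that $\xi\le1/(4d)$, and set
$$\ell=\min\{\lfloor1/(4d\xi)\rfloor,\ \lceil1/(2\lambda)\rceil\},$$
where the second entry is infinite if $\lambda=0$.

*Proposition 4.2:* Let $R_i(T)$ be the number of stages $t\le T$ with $L_i(t)>0$. Then
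$$\sum_{t\le T+2\ell}\mathbb EL_i(t)\ge\frac{\gamma\ell}{24}\,\mathbb ER_i(T).$$

*Proof:* Divide the stages into consecutive blocks $B_1,B_2,\dots$ of length $\ell$, and put $B_0=\emptyset$. Call stage $t$ *rising* if $L_i(t)>0$ and $\Delta_i(t)>0$. Let $E_k$ be the event that $L_i$ is positive somewhere in $B_k$. Let $A_k$ be the event that $B_{k-1}\cup B_k$ contains a rising stage. Let $Y_k$ be the sum of $L_i$ over $B_{k-1}\cup B_k\cup B_{k+1}$.

On $A_k$, let $s$ be the first rising stage in $B_{k-1}\cup B_k$. It is identified before the coins of stage $s$ are tossed. With conditional probability at least $1-\ell(d+1)\xi\ge1/2$, neither $i$ nor any neighbor switches at stages $s,\dots,s+\ell-1$. The true advantage of $b_i(s)$ then remains $\Delta_i(s)\ge\gamma$. Since $\alpha^{\ell-1}\ge1/2$, (3) yields
$$L_i(s+j)\ge\gamma(1+\alpha+\dots+\alpha^{j-1})\ge\gamma j/2\qquad(1\le j\le\ell).$$
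Thus $\mathbb E[Y_kI\{A_k\}]\ge\gamma\ell^2\Pr(A_k)/8$.

On $E_k\setminus A_k$, take $t\in B_k$ with $L_i(t)>0$. Then $\Delta_i(t)\le-\gamma$, so (4) gives $L_i(t-1)\ge L_i(t)+\gamma$. This argument repeats backward through $B_{k-1}$, so $Y_k\ge\gamma\ell^2/2$. For $k=1$ this case cannot occur, because $L_i(1)=0$.

Hence $\mathbb EY_k\ge\gamma\ell^2\Pr(E_k)/8$. Sum over $k\le\lceil T/\ell\rceil$. Each stage is counted at most three times, and $R_i(T)\le\ell\sum_kI\{E_k\}$. $\square$

We can now state the first main result.

*Theorem 4.1:* Consider JSFP in an exact potential game under Assumptions 1 and 2, with $\lambda\in[0,1]$ and arbitrary initial scores. Suppose that
$$\xi\le\frac{\kappa\gamma}{48hd},\qquad\text{where}\quad\kappa=\min\Big\{1,\frac{\max(\lambda,\xi)}{4d\xi}\Big\}.\tag{6}$$
Then the play settles almost surely at a pure Nash equilibrium $x^*$, and
$$\frac{\kappa\gamma}{96}\,\mathbb ES\le\mathbb E\Phi(x^*)-\Phi(x(0))+2N_0\Gamma\le3N\Gamma.\tag{7}$$
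If $\lambda>0$ and the scores are initialized as in Section III, then
$$\mathbb E\tau\le(1+\mathbb ES)\Big(\frac1\xi+\Big\lceil\frac{\ln(3\Gamma/\gamma)}{\lambda}\Big\rceil\Big).\tag{8}$$
In particular, if $\xi\le\gamma/(192hd^2)$, then (6) holds and $\mathbb ES\le1152\,dN\Gamma/\gamma$ for every $\lambda\in[0,1]$.

*Proof:* Condition (6) implies $\xi\le1/(4d)$. Since $\mu\ge\max(\lambda,\xi)$ and $\lfloor1/(4d\xi)\rfloor\ge1/(8d\xi)$, we have $\mu\ell\ge\kappa/2$. Also,
$$\mathbb ES_T\le N_0+\xi\sum_i\mathbb ER_i(T).$$
Propositions 4.1 and 4.2, together with (6), therefore give
$$\frac{\kappa\gamma}{48}(\mathbb ES_T-N_0)\le\mathbb E\Phi(x(T+2\ell))-\Phi(x(0))+N_0\Gamma+\frac{\kappa\gamma}{96}\mathbb ES_{T+2\ell}.$$
As $S_{T+2\ell}\le S_T+2\ell N$, it follows that $\mathbb ES<\infty$. The profile is thus eventually constant, and letting $T\to\infty$ proves (7).

At a constant profile that is not an equilibrium, some player is eventually restless at every stage, and almost surely switches. So $x^*$ is an equilibrium.

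For (8), let $J=\lceil\lambda^{-1}\ln(3\Gamma/\gamma)\rceil$. Predicted utility differences never exceed $\Gamma$ in absolute value. After $J$ stages at one profile, the earlier history has weight at most $\gamma/(3\Gamma)$, so predicted and true utilities rank all actions alike. If the profile is an equilibrium, nobody moves again. Otherwise somebody is restless until the profile changes.

Thus stage 0 and each stage with a switch contribute at most $J+1/\xi$ to $\tau$ in conditional expectation. This proves (8). The last assertion follows from $\kappa\ge1/(4d)$. $\square$

*Remark 4.1:* For bounded $d$, $h/\gamma$ and $\Gamma/\gamma$, the order $N(1/\xi+1/\lambda)$ cannot be improved. Take binary actions with
$$\Phi=x_1+\sum_{i<N}x_ix_{i+1}-\tfrac12\sum_ix_i,$$
and start with all players at $0$. The only equilibrium has all players at $1$, and they first switch in order. Player $i+1$ must wait for the average of $x_i$ to exceed $1/2$, and then for a successful coin. Hence $\mathbb E\tau\ge(N-1)\max\{1/(2\lambda),1/\xi\}$.

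### B. Threshold Games and Short Memory

*Definition 4.1:* A *threshold game* consists of a graph on the players and non-integer thresholds $\theta_i\in[-1,N]$. Each player chooses a slot in $\{0,1\}$, and
$$U_i(1,x_{-i})-U_i(0,x_{-i})=2\Big(\theta_i-\sum_{j\sim i}x_j\Big).$$

Every threshold game is an affine congestion game. Take one resource with $V_2(k)=-k$ for each pair of an edge and a slot. A player in a slot uses that slot's resources on all incident edges, and $V_{1i}(1)-V_{1i}(0)=2\theta_i-\deg i$. On the complete graph, one resource per slot suffices, which is the model of [1].

We may take $h=2$, $\Gamma=2N$ and $\gamma=2\min_i\operatorname{dist}(\theta_i,\mathbb Z)$. Replacing each $\theta_i$ by $\lfloor\theta_i\rfloor+1/2$ preserves all better replies and gives $\gamma=1$. Therefore every better-reply path has at most $2N^2$ steps.

For a group of $n$ players, let $m(t)$ be the fraction in slot 1 and $\varphi(t)$ the fraction with target 1. With $\beta=1-\xi$,
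$$m(t)=\beta m(t-1)+\xi\varphi(t)+e(t).\tag{9}$$
Conditionally on the past and the targets, $ne(t)$ is a sum of $n$ independent centered variables, each bounded by 1 and of variance at most $\xi$. Bernstein's inequality [16] gives
$$\Pr(|e(t)|>\xi s)\le2\exp(-\xi ns^2/3)\qquad(0<s\le1).\tag{10}$$

Thresholds allow us to prescribe how a group responds. Let $F:\mathbb R\to[0,1]$ be nonincreasing, equal to 1 near $-\infty$ and to 0 near $+\infty$. Its *quantiles* are $\zeta_i=\sup\{y:F(y)\ge i/n\}$ for $1\le i\le n$.

The group *follows $F$ at $y$ with tolerance $\delta>0$* if its $i$th member has target 1 whenever $y<\zeta_i-\delta$, and target 0 whenever $y>\zeta_i+\delta$. In that case
$$F(y+2\delta)-1/n\le\varphi\le F(y-2\delta).\tag{11}$$

*Proposition 4.3:* For all $N$, $\xi\in(0,1)$ and $\lambda\in(0,1]$, there are a threshold game on the complete graph with $\gamma=1$ and an initial profile such that
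$$\Pr(\tau\le t)\le C(t+1)\exp(-c\lambda^4\xi N)\qquad\text{for all }t\ge0.$$

*Proof:* We may assume that $\lambda^4\xi N$ exceeds a large constant, since otherwise the bound is trivial. Treat all players as one group, and start from $m(0)=m_0=\lfloor N/2\rfloor/N$. Put $\pi=\alpha\beta$, $y(0)=0$ and $y(t)=(\bar m(t)-m_0)/(\lambda\xi)$. Then $y(1)=0$, and (9) becomes
$$y(t+1)=(\alpha+\beta)y(t)-\pi y(t-1)+\varphi(t)-m_0+e(t)/\xi.\tag{12}$$

Let $Y=1/20$. Set $F=1$ below $-3Y$ and $F=0$ above $3Y$. In between, set
$$F(y)=\frac12-(\alpha+\beta)y+\begin{cases}(1+\pi)Y,&y<-\lambda Y/2,\\ Y,&|y|\le\lambda Y/2,\\-(1+\pi)Y,&y>\lambda Y/2.\end{cases}$$
Let $\theta_i$ be a point of $\mathbb Z+1/2$ nearest to $N(m_0+\lambda\xi\zeta_i)$. A player's own contribution to $N\bar m$ is at most 1. So the population follows $F$ at $y(t)$ with tolerance $2/(\lambda\xi N)$.

If $e=0$ and $\varphi-m_0$ is replaced by $F(y)-1/2$, the solution of (12) is $y^*(0)=y^*(1)=0$ and
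$$y^*(2k)=Y,\qquad y^*(2k+1)=-Y(1-(-\pi)^k)\qquad(k\ge1).$$
Since $\pi\le1-\lambda$, these values lie at distance at least $\lambda Y/2$ from the jumps of $F$.

Suppose that $|y(t)-y^*(t)|\le\lambda Y/4$ and $|e(t)|\le\xi\lambda^2Y/8$. By (11) and (12),
$$|y(t+1)-y^*(t+1)|\le\pi|y(t-1)-y^*(t-1)|+\frac{\lambda^2Y}{8}+O\Big(\frac1{\lambda\xi N}\Big).\tag{13}$$
The last two terms sum to at most $\lambda^2Y/4$. By induction, $|y-y^*|\le\lambda Y/4$ as long as the noise bound holds. So $y(t)$ alternates in sign for $t\ge2$.

If no switch occurred at stage $t+1$, we would have $y(t+2)-y(t+1)=\alpha(y(t+1)-y(t))$, which contradicts the alternation. The claim follows from (10) and a union bound. $\square$

*Remark 4.2:* For threshold games with $\gamma=1$, condition (6) holds whenever $\xi\le\sqrt\lambda/(96N)$. For fixed $\lambda>0$, the expected settling time is then polynomial in $N$ and $1/\xi$. By Proposition 4.3, it is superpolynomial in the worst case if $\xi N/\ln N\to\infty$. Thus, for each fixed $\lambda>0$, the critical switching probability is $1/N$ up to a logarithmic factor.

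### C. A Self-Correcting Oscillation

Proposition 4.3 gives no information for very small $\lambda$, because forgetting no longer removes the noise. We now make the players remove it.

Take three groups of $n$ players, and join two players when they belong to different groups. The quantities $m,\varphi,e$ become vectors in $\mathbb R^3$. The groups interact through the matrix $A=\mathbf 1\mathbf 1^{\top}-I$. For $g\in\mathbb R^3$, put $M(g)=I-A\operatorname{diag}(g)$, so that
$$(M(g)u)_k=u_k-\sum_{l\ne k}g_lu_l.$$

Equal positive gains amplify the differences between the groups. Nevertheless, the following nonnegative gains annihilate every vector:
$$\begin{aligned}g^1&=(1,1,0),&g^2&=(0,0,1),&g^3&=(2,2,0),\\ g^4&=(4,4,0),&g^5&=(\tfrac12,\tfrac12,\tfrac12),&g^6&=(1,0,0),\\ g^7&=(0,1,3),&g^8&=(0,5,5),&g^9&=(\tfrac12,\tfrac12,\tfrac12).\end{aligned}$$
Indeed, the range of $M(g^1)$ is spanned by $(0,0,1)$ and $(1,-1,0)$. The next four matrices preserve the line through $(1,-1,0)$, and they map
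$$(0,0,1)\mapsto(-1,-1,1)\mapsto(1,1,5)\mapsto(-3,-3,-3)\mapsto0.$$
The last four map
$$(1,-1,0)\mapsto(1,-2,-1)\mapsto(6,1,1)\mapsto(-4,-4,-4)\mapsto0.$$
Hence
$$M(g^9)\cdots M(g^1)=0.\tag{14}$$

We next build a periodic orbit along which fixed thresholds produce these gains in turn. Set
$$D=\lceil C_1/\xi\rceil,\quad P=30D^2,\quad\epsilon=\frac1{100P},\quad\rho=\frac\epsilon5,\quad\eta=\frac{c_1}{P^2}.$$
The absolute constant $c_1$ is chosen small, and then $C_1\ge2$ is chosen large. Thus $\eta$ is of order $\xi^4$, and we may assume that
$$\exp(-19D)\le\xi\eta.\tag{15}$$

Define a $P$-periodic sequence $\varphi^*$ as follows:

- $\varphi^*(0)=0$;
- $\varphi^*(jD)=(2j-1)\epsilon$ for $1\le j\le9$;
- $\varphi^*(t)=2j\epsilon$ for $jD<t<(j+1)D$ and $0\le j\le9$;
- $\varphi^*(10D)=1$, and $\varphi^*(t)=0$ for $10D<t<P$.

Its mean $\omega^*$ lies in $[1/P,2/P]$. Put
$$m^*(t)=\xi\sum_{s\ge0}\beta^s\varphi^*(t-s),\qquad z^*(0)=0,\qquad z^*(t+1)=z^*(t)+2(m^*(t)-\omega^*).$$
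The mean of $m^*$ is also $\omega^*$. So $z^*$ is $P$-periodic and $|z^*|\le4$.

We have $m^*(-1)\le\beta^{P-10D-1}\le\exp(-19D)$. For $0\le t<10D$ it follows that
$$m^*(t)\le18\epsilon+\exp(-19D)\le\frac1{2P}.$$
Hence $z^*$ decreases on $[0,10D]$, in steps between $1/P$ and $4/P$. Next,
$$z^*(10D+1)\ge2\xi-44D/P>0.$$
On $[10D,P]$ the sequence $z^*$ is concave, and $z^*(P)=0$. Therefore $z^*\ge0$ on $[10D+1,P]$.

Let $g(t)=g^j$ if $t\equiv jD\pmod P$ with $1\le j\le9$, and let $g(t)=0$ otherwise. The intervals $[z^*(t)-\rho,z^*(t)+\rho]$ for $0\le t\le10D$ are disjoint, and $|g(t)|\rho\le\epsilon$. By interpolation, there are nonincreasing functions $F_1,F_2,F_3$ with
$$F_k(z^*(t)+s)=\varphi^*(t)-g_k(t)s\qquad\text{for all }t\text{ and }|s|\le\rho.\tag{16}$$
They equal 0 on $[-\rho,\infty)$ and 1 on $(-\infty,z^*(10D)+\rho]$. Their quantiles lie in $[-2,-\rho]$.

*Proposition 4.4:* Let $n\ge1/(\xi\eta)$. Suppose that a sample path and a sequence $z(t)\in\mathbb R^3$ satisfy the following for $t_0\le t\le t_1$:

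1. $|z(t_0)|\le20\eta$ and $|m(t_0-1)|\le20\xi\eta$;
2. $|z(t+1)-z(t)-A(m(t)-\omega^*\mathbf 1)|\le20\eta$ whenever $|z(t)|\le5$;
3. each group $k$ follows $F_k$ at $z_k(t)$ with tolerance $20\eta$;
4. $|e(t)|\le\xi\eta$.

Then every $P$ consecutive stages in $[t_0,t_1]$ contain a switch.

*Proof:* Shift time so that $t_0=0$. The constants implied below do not depend on $c_1$ or $C_1$. Put
$$p=z-z^*\mathbf 1,\qquad u=m-m^*\mathbf 1,\qquad G(t)=\operatorname{diag}g(t).$$
We prove by induction that $|p(t)|\le\rho/2$.

Whenever this bound holds, we have $|z(t)|\le5$. Also $40\eta\le\rho/2$. So (9), (11), (16) and the hypotheses give
$$u(t)=\beta u(t-1)-\xi G(t)p(t)+O(\xi\eta),\qquad p(t+1)=p(t)+Au(t)+O(\eta).$$
Let $r(t)=(\beta/\xi)Au(t-1)$, the displacement still pending because of inertia, and let $y=p+r$. Then
$$\begin{aligned}y(t+1)&=y(t)-AG(t)(y(t)-r(t))+O(\eta),\\ r(t+1)&=\beta r(t)-\beta AG(t)(y(t)-r(t))+O(\eta).\end{aligned}\tag{17}$$

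First omit the errors in (17), and write $v=(y,r)$. A step with $G=0$ fixes $y$ and multiplies $r$ by $\beta$. Each of the nine other steps in a period has norm at most 21. Thus every transition within one period has norm at most $21^9$.

Each of the stages $D,2D,\dots,9D,P$ is preceded by at least $D-1$ steps with $G=0$. At these stages, $|r|=O(\beta^{D-1})|v(0)|$. By (14),
$$y(P)=M(g^9)\cdots M(g^1)y(0)+O(\beta^{D-1})|v(0)|=O(\beta^{D-1})|v(0)|.$$
Since $\beta^{D-1}\le\exp(1-C_1)$, the transition over one period has norm at most $1/2$ when $C_1$ is large.

Now restore the errors. They contribute $O(P\eta)$ per period. Moreover, $|v(0)|=O(\eta)$ by hypothesis 1 and (15). Consequently $|v(t+1)|=O(P\eta)=O(c_1/P)$, provided the induction hypothesis holds up to $t$. For small $c_1$ this is at most $\rho/4$, which completes the induction.

By (11), each group has $\varphi_k=0$ at the stages $t\equiv0$, and $\varphi_k\ge1-1/n$ at the stages $t\equiv10D\pmod P$. During $P$ stages without a switch, $m$ would be constant, and (9) would give $e=\xi(m-\varphi)$. Two values of $e_k$ would then differ by at least $\xi(1-1/n)>2\xi\eta$, contradicting hypothesis 4. $\square$

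### D. Exponential Settling Time for Every Memory

It remains to enter this oscillation from a pure initial profile. This gives the second main result.

*Theorem 4.2:* Under Assumption 2, for all $N$, $\xi\in(0,1)$ and $\lambda\in[0,1]$, there are an $N$-player threshold game with $\gamma\ge c\xi^4$ and an initial profile such that ASFP satisfies
$$\Pr(\tau\le t)\le C(t+N)\exp(-c\xi^{17}N)\qquad\text{for all }t\ge0.\tag{18}$$

*Proof:* If $\lambda>\eta$, apply Proposition 4.3. Suppose that $\lambda\le\eta$. We prove (18) with $\xi^{10}$ in place of $\xi^{17}$, and we may assume that $\xi^{10}N$ is large.

Take three groups of $n=\lfloor N/6\rfloor$ players as in Section IV-C. Let $\zeta_i$ be the quantile assigned to player $i$ within its group. Unused players are isolated and have threshold $1/2$. All players start in slot 1. Choose $\omega_1$ within $1/n$ of $\omega^*$ such that $2n\omega_1\in\mathbb Z+1/2$.

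Let $\sigma_i$ be the stage of the first successful coin of player $i$. In the *auxiliary process*, each non-isolated player moves to slot 0 at stage $\sigma_i$ and stays there. It agrees with ASFP as long as all these players have target 0.

If $f$ is 1-Lipschitz, the variables $\xi(f(\sigma_i)-\mathbb Ef(\sigma_i))$ are independent and have uniformly exponential tails. For any set of at most $3n$ players, Bernstein's inequality [16] gives
$$\Pr\Big(\Big|\sum_i[f(\sigma_i)-\mathbb Ef(\sigma_i)]\Big|>n\eta\Big)\le2\exp(-cn\xi^2\eta^2).\tag{19}$$

*Case $0<\lambda\le\eta$.* In the auxiliary process, the running average of $x_i$ at stage $t$ is $\alpha^{(t-\sigma_i)^+}$. Let $t_0$ be the first stage at which its expectation is at most $\omega_1$, and call that expectation $\omega$. Then $\omega_1-\lambda\le\omega\le\omega_1$ and $t_0-1\ge1/(2\lambda)$. Set
$$\theta_i=n(2\omega+\lambda\zeta_i),\qquad z(t)=A(\bar m(t)-\omega\mathbf 1)/\lambda.\tag{20}$$

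If $\lambda n\le1/20$, every $\theta_i$ is within $1/5$ of the half-integer $2n\omega_1$. Otherwise, move each $\theta_i$ by at most $\eta/20$ so that its distance from $\mathbb Z$ is at least $\eta/20$. In both cases $\gamma\ge\eta/10$, and hypothesis 3 of Proposition 4.4 holds even with tolerance $\eta$. Hypothesis 2 follows from
$$z(t+1)-z(t)=A(m(t)-\omega\mathbf 1)-\lambda z(t).$$

Apply (19) to each group with $f(\sigma)=\alpha^{(t_0-\sigma)^+}/\lambda$. Also apply Hoeffding's inequality to $m(t_0-1)$, whose entries have mean $\beta^{t_0-1}\le\exp(-19D)\le\xi\eta$. Outside an event of probability $C\exp(-cn\xi^2\eta^2)$, the auxiliary process has
$$|z(t_0)|\le2\eta,\qquad|m(t_0-1)|\le2\xi\eta.$$
Its coordinates $z_k(t)$ are nonincreasing, so they are at least $-2\eta$ up to stage $t_0$. Since $\zeta_i\le-\rho$, all targets in the three groups are 0 up to $t_0$. Thus ASFP satisfies hypothesis 1.

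*Case $\lambda=0$.* Give every member of the three groups the threshold $2n\omega_1$. Add $3n$ *helpers* with threshold $-1/2$, whose target is always 0. Then $\gamma=1$. Put
$$t_0=\Big\lceil\frac1{\xi\omega_1}\Big\rceil,\qquad z_0=2\Big(\frac1\xi-\omega_1t_0\Big),\qquad z(t)=A\sum_{s=0}^{t-1}(m(s)-\omega_1\mathbf 1)-z_0\mathbf 1.$$
Hypothesis 2 is immediate, and $-2\omega_1<z_0\le0$.

Join player $i$ to the first $\lfloor\xi n(-\zeta_i-z_0)\rfloor\le3n$ helpers. Let $H_i(t)$ be the sum of $\min(\sigma_j,t)$ over these helpers. If $i$ is in group $k$, then
$$\tfrac12[q_i(0,t)-q_i(1,t)]=n(z_k(t)+z_0)+H_i(t).\tag{21}$$

Again $\beta^{t_0-1}\le\exp(-19D)\le\xi\eta$, so $\mathbb E\min(\sigma_j,t_0)$ is within $\eta$ of $1/\xi$. Apply (19), with $f(\sigma)=\min(\sigma,t_0)$ and with $f(\sigma)=\sigma$, to each group and each initial segment of the helpers. Bound $m(t_0-1)$ as before. Outside an event of probability $Cn\exp(-cn\xi^2\eta^2)$, the auxiliary process satisfies hypothesis 1, and
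$$|H_i(t)/n+z_0+\zeta_i|\le5\eta\qquad\text{for all }i\text{ and all }t\ge t_0.$$
Here we used that $H_i(t)$ is monotone in $t$. By (21), hypothesis 3 follows.

In the auxiliary process, the right side of (21) is concave in $t$, vanishes at $t=0$ and is positive at $t_0$. It is therefore positive for $1\le t\le t_0$. So ASFP agrees with the auxiliary process up to $t_0$.

*Conclusion.* By (10), hypothesis 4 holds on $[t_0,t_0+t+P]$ except with probability $6(t+P+1)\exp(-\xi n\eta^2/3)$. When all four hypotheses hold, Proposition 4.4 gives a switch after stage $t$. Since $P\le N$ and $\eta$ is of order $\xi^4$, the bound follows. $\square$

The game in Theorem 4.2 depends on $\lambda$. This dependence can be removed.

*Corollary 4.1:* Fix $\xi\in(0,1)$. There is $c_\xi>0$ such that, for all large $N$, one $N$-player threshold game with $\gamma\ge c\xi^4$ and one initial profile satisfy
$$\Pr\big(\tau\le\exp(c_\xi\sqrt N)\big)\le\exp(-c_\xi\sqrt N)\qquad\text{for every }\lambda\in[0,1].$$

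*Proof:* Constants in this proof may depend on $\xi$. Take a disjoint union of $O(\sqrt N)$ of the games above, each with $\Theta(\sqrt N)$ players. It suffices that for each $\lambda$ some component is slow. One component handles $\lambda=0$.

Suppose that $\lambda>\eta$. The game of Proposition 4.3 built for $\lambda'$ also works for $\lambda$ if $|\lambda-\lambda'|\le c\lambda^3$. Indeed, in the coordinate $y$, the affine pieces and the jumps of the response function move by $O(|\lambda-\lambda'|/\lambda)$. This is absorbed in (13). So a bounded number of components covers $(\eta,1]$.

Next suppose that $\lambda\le\eta$ and $\lambda\in[2^{-j-1},2^{-j}]$ with $j\le\sqrt N$. The pairs $(\omega,\lambda)$ in (20) lie in a square of side $2^{-j}$. Divide it into $O(\eta^{-2})$ cells of side at most $\eta2^{-j}$, and include one game for each occupied cell. Within a cell, the thresholds differ from (20) by at most $10\lambda n\eta$, including the adjustment away from integers. This is within the tolerance of Proposition 4.4, and the entry argument is unchanged.

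Finally, add two adjacent players with thresholds $-1/2$ and $1/2$, starting in slots 1 and 0 respectively. The second must eventually switch, but cannot do so before stage $1/(2\lambda)$. This covers $0<\lambda<2^{-\sqrt N}$. $\square$

## V. APPLICATION OF ASFP TO ROAD PRICING

### A. Trip Timing with Nonlinear Congestion

Each driver chooses one departure interval and receives $V_{1i}(x_i)+V_2(n_{x_i}(x))$, where $V_2$ is arbitrary. The overall utility is
$$\tilde\Phi(x)=\sum_iV_{1i}(x_i)+\sum_rn_r(x)V_2(n_r(x)).$$
In units of utility, the marginal-cost price of an interval with $k$ users is
$$(k-1)[V_2(k-1)-V_2(k)].$$
After payment, the congestion utility becomes $kV_2(k)-(k-1)V_2(k-1)$. Hence $\tilde\Phi$ is a potential of the priced game, as in [1], [2]. If this game has no ties, Theorem 4.1 applies to the broadcast (2) with $d=N-1$.

### B. Effect of Introducing the Price

It is asserted in [1, Sec. V-B] that pricing always improves overall utility relative to unpriced play from the same initial conditions. This needs a qualification.

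Take two drivers, two intervals and $V_2(k)=-k$. Let the drivers prefer different intervals by $3/2$, and start each in the other's preferred interval. Without the price, the preferred intervals are dominant and play reaches the optimum. With the price, sharing an interval costs 2, so nobody moves.

A guarantee does hold relative to the state in which the price is introduced.

*Theorem 5.1:* Suppose that the priced game and the drivers satisfy Assumptions 1 and 2 and condition (6). Let the price first be charged at a stage, labeled 1, at which no driver is restless. Let the drivers keep their existing scores and update them by (3) with the priced utilities. Then the play settles almost surely at an equilibrium $x^*$ of the priced game, and
$$\mathbb E\tilde\Phi(x^*)\ge\tilde\Phi(x(0))+\frac{\kappa\gamma}{96}\,\mathbb ES .$$
In particular, expected overall utility increases strictly unless $x(0)$ is already such an equilibrium.

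*Proof:* Apply (7) with $\Phi=\tilde\Phi$ and $N_0=0$. If $x(0)$ is not an equilibrium, then $S\ge1$ almost surely. $\square$

## VI. CONCLUSIONS

In exact potential games without ties, sufficiently strong inertia bounds the expected number of switches by a polynomial in the number of players and the payoff ratios, uniformly in the length of memory. At any constant switching probability, the worst-case settling time in affine congestion games is exponential for every weight $\lambda$.

Three questions remain. The critical switching probability is located up to a logarithm only for fixed $\lambda>0$, and our exponents do not match as $\lambda\to0$. The long-memory lower bound uses a growing number of resources per action, so it does not cover single-choice games or a fixed network. Finally, Theorem 4.1 assumes a common constant switching probability, whereas [1] also permits probabilities that vary across players and stages.
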